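# A sharp threshold for identifying words from systematic deletion noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systematic noise corrupts a word in every possible way, without attaching probabilities to the edit operations. We study how much noisy data is needed to recover the word when the operations are deletions. Let the examples be drawn uniformly from the distinct words obtained by exactly $k$ deletions from an unknown word of known length $n$, and let $\rho^*=(5-\sqrt5)/10\approx0.276$. If $k\le\rho^*n-5$, then every word is identified in polynomial time from polynomially many examples. At every fixed deletion rate above $\rho^*$, exponentially many examples are necessary in the worst case, even to approach the word within some linear edit distance. The threshold is the same for all alphabets with at least two letters. If the examples are instead uniform among the words obtained by *at most* $k$ deletions, identification is polynomial for every $k$. The same results hold for identification in the limit from slightly incomplete presentations. Insertions and substitutions are not treated.

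**Keywords:** Identification in the limit, systematic noise, subsequences, trace reconstruction.

## 1 Introduction

Most algorithms of grammatical inference are sensitive to errors in their data. The usual remedy is to assume that each letter is damaged at random. Tantini, de la Higuera and Janodet [1] proposed another model, *systematic noise*: the noisy language is the set of all words reachable with a given number of edit operations, and no element of this set counts more than another. They showed that edit-distance balls remain identifiable in the limit [2] under such noise. Their learner computes the ball once all its points have appeared, and there may be exponentially many. They left open the complexity of identification, and asked what happens when only a part of the noisy examples, perhaps a majority, is presented.

Several lines of research bear on these questions. Balls of words have been learned with correction queries [3], but these require an oracle. Levenshtein [4] found how many distinct subsequences, chosen by an adversary, guarantee that a word can be reconstructed after $k$ deletions. Over two letters this number is $2\sum_{i<k}\binom{n-k-1}{i}+1$, which is exponential when $k$ is a constant fraction of $n$. Later work restricts the word to a code [5] or counts error patterns instead of outputs [6].

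The statistical counterpart of the problem is trace reconstruction [7], where letters are deleted independently. For a fixed deletion rate, quasipolynomially many examples suffice [8], and a recent preprint shows that $n^{\Omega(\log\log n)}$ are necessary in the worst case [9]. In that model a subsequence is weighted by its number of embeddings. These bounds therefore do not apply to systematic noise, where each subsequence counts once.

In this article we answer both questions of [1] for deletion noise. Every word can be recovered in polynomial time from uniformly random subsequences, up to the deletion rate
$$\rho^*=\frac{5-\sqrt5}{10}=0.2763\ldots$$
Above this rate, the worst case needs exponentially many examples. Below it, the learner also tolerates the omission or addition of an inverse polynomial fraction of the noisy words. A mere majority of them is not enough in general. To our knowledge, no polynomial worst-case bound was known in this model at any constant rate.

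Some of our tools have precedents. Decoding from left to right by counting letters appears in [4, 7]. Angluin, Aspnes, Eisenstat and Kontorovich [10] learn shuffle ideals from the letter that follows a leftmost embedding, in the opposite situation where the examples are supersequences of the target. Exchanging the tails of two paths is a classical way to prove log-concavity (see [11]), and Chase [12] proved that subsequence numbers are log-concave. Our new ingredients are a two-letter test that never favours a wrong letter, and a sharp inequality on the mean length of subsequences, which produces $\rho^*$.

## 2 Preliminaries

Let $\Sigma$ be an alphabet with $q\ge2$ letters and let $\lambda$ be the empty word. For $u=u_1\dots u_n$ we write $u[t,t']=u_t\dots u_{t'}$, which is $\lambda$ if $t>t'$. We write $w\preceq u$ if $w$ is a subsequence of $u$. A *run* is a maximal block of equal letters. The edit distance is denoted by $d_{edit}$. We put
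$$\theta=1-\rho^*=\frac{5+\sqrt5}{10}.$$

Fix a word $p$. For $0\le t<t'\le|p|$, the step $t\to t'$ is *legal* if the letter $p_{t'}$ does not occur in $p[t+1,t'-1]$. A *path* is a sequence of legal steps, and it spells the letters on which it lands. Each $w\preceq p$ is spelled by exactly one path starting at $0$, its leftmost embedding. If this path ends at $t$, then $wy\preceq p$ if and only if $y\preceq p[t+1,|p|]$. Two facts are immediate:

- **(F1)** Every step $t\to t+1$ is legal.
- **(F2)** If $t\to t'$ is legal and $t\le t''<t'$, then $t''\to t'$ is legal.

**Definition 1 (Tight words).** *A word $w\preceq p$ is* left-tight *for $p$ if its path ends at $|p|$. The set of these words is $T(p)$, and $T(\lambda)=\{\lambda\}$. The set $R(p)$ of* right-tight *words is defined by mirror image. Thus, for $p\neq\lambda$, we have $w\in R(p)$ if and only if $w\preceq p$ and $w\not\preceq p[2,|p|]$.*

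A word has at most one prefix in $T(p)$. By (F1), any $w\preceq p$ becomes left-tight when we append the part of $p$ that its path has not reached. We call the result the *completion* of $w$.

The next two lemmas also hold for $R(p)$, with "last run" replaced by "first run".

**Lemma 1 (Splicing).** *Let $w,w'\in T(p)$ and let $\ell$ be an integer with $|w'|\le\ell\le|w|$. There are $x,x'\in T(p)$ with $|x|=\ell$ such that $(w,w')$ can be recovered from $p$, $x$, $x'$ and three integers in $\{0,\dots,|p|\}$.*

*Proof.* Let $0\le t\le|p|$. Define $\mathrm{head}_t(w)\in T(p[1,t])$ as the completion of the letters of $w$ whose positions on the path are at most $t$. Let $\mathrm{tail}_t(w)$ be the rest of $w$. By (F2), $\mathrm{tail}_t(w)\in T(p[t+1,|p|])$. Hence
$$x^{(t)}=\mathrm{head}_t(w)\,\mathrm{tail}_t(w'),\qquad x'^{(t)}=\mathrm{head}_t(w')\,\mathrm{tail}_t(w)$$
belong to $T(p)$, and their paths pass through $t$.

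We have $x^{(0)}=w'$ and $x^{(|p|)}=w$. When $t$ increases by one, the head grows by at most one letter and the tail does not grow. So $|x^{(t)}|=\ell$ for some $t$, and we take $x=x^{(t)}$ and $x'=x'^{(t)}$. Given $t$, we can cut both words into head and tail. Given also the numbers of letters added by the two completions, we recover $w$ and $w'$. ∎

**Lemma 2 (Mean length).** *Let $L$ be the length of the last run of $p$, with $L=0$ if $p=\lambda$. The mean length of the words of $T(p)$ is at most $\theta|p|+(1-\theta)L$.*

*Proof.* Assume $\ell=|p|\ge1$. Let $g=(\sqrt5-1)/2$, so that $1+g=1/g$ and $2-g=1/\theta$. Let $S_t$ be the number of paths from $t$ to $\ell$. By (F1), $S_t\ge S_{t+1}\ge1$.

A uniform path from $0$ to $\ell$ is a Markov chain that takes a legal step $t\to t'$ with probability $S_{t'}/S_t$. For $t<\ell$, let $\pi_t$ be the probability of visiting $t$, let $\mu_t$ be the mean size of the step from $t$, and put $\sigma_t=S_{t+1}/S_t$. Then
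$$\mu_t\ge2-\sigma_t,\qquad \pi_{t+1}\ge\pi_t\sigma_t .$$
If $E$ is the mean length, then $\sum_{t<\ell}\pi_t=E$ and $\sum_{t<\ell}\pi_t\mu_t=\ell$. Therefore
$$\ell-E/\theta=\sum_{t<\ell}\Delta_t,\qquad\text{where }\Delta_t=\pi_t\bigl(\mu_t-(2-g)\bigr)\ge\pi_t(g-\sigma_t).\tag{1}$$
Each of the $L$ indices $t\ge\ell-L$ has $\sigma_t=1$ and $\Delta_t\ge-(1-g)$. We show that the other terms have a nonnegative sum.

Let $t<\ell-L$, let $a=p_{t+1}$, and let $r$ be the number of consecutive copies of $a$ starting at $t+1$. Then $t+r<\ell$. From each of the positions $t,\dots,t+r$, the legal steps that read a letter other than $a$ land on the same positions. The first of these is $t+r+1$. Let $U$ be the sum of $S$ over these positions. Then
$$S_t=S_{t+r}+rU,\qquad S_{t+r}\le U+S_{t+r+1}\le2U .$$
So the step from $t$ has size at least $r+1$ with probability $U/S_t\ge1/(r+2)$. If $r\ge2$, this gives $\mu_t\ge3/2>2-g$.

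Hence $\Delta_t<0$ is possible only if $r=1$ and $\sigma_t>g$. In that case $S_t\ge S_{t+1}+S_{t+2}$, so $\sigma_{t+1}\le1/\sigma_t-1<g$. In particular $t+1<\ell-L$, and
$$\Delta_{t+1}\ge\pi_t\sigma_t\Bigl(g+1-\frac1{\sigma_t}\Bigr)=\frac{\pi_t(\sigma_t-g)}{g}\ge-\Delta_t .$$
Each negative term is thus compensated by the next one, and these pairs are disjoint. By (1), $E\le\theta\ell+\theta(1-g)L=\theta\ell+(1-\theta)L$. ∎

## 3 Identification from noisy data

**Definition 2 (Systematic deletion noise).** *For $0\le j\le k\le|u|$, let*
$$D_{j,k}(u)=\{w\preceq u:\ j\le|u|-|w|\le k\}.$$

The language $D_{0,k}(u)$ is the $k$-noise of $\{u\}$ in the sense of [1], with deletions as the only operations. The language $D_{k,k}(u)$ is the deletion ball of [4]. It is also the set of shortest words in the edit-distance ball of centre $u$ and radius $k$.

**Definition 3 (Almost complete presentation).** *An $\varepsilon$-complete presentation of a finite language $D$ is an infinite sequence of words whose set of values $S$ satisfies $|S\,\triangle\,D|\le\varepsilon|D|$.*

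Such a presentation may omit some noisy words, and it may contain words unrelated to the target.

**Theorem 1.** *Let $\delta=1/(14n^{10})$. There is an algorithm that receives $n$ and a list $S$ of words, runs in time polynomial in $n$, $q$ and the size of $S$, and has the following property. Let $u\in\Sigma^n$ and $0\le j\le k\le n$, and suppose that*
$$j=0\quad\text{or}\quad j\le\rho^*n-5.\tag{2}$$

1. *If $S$ consists of at least $32\,\delta^{-2}\ln(4nq/\eta)$ independent uniform elements of $D_{j,k}(u)$, the algorithm returns $u$ with probability at least $1-\eta$.*
2. *When run on the distinct words seen so far, it identifies $u$ in the limit from every $(\delta/10)$-complete presentation of $D_{j,k}(u)$.*

**Theorem 2.** *For every $\rho\in(\rho^*,1)$ there is $c>0$ such that, for all large $n$, there are binary words $u,v$ of length $n$ with $d_{edit}(u,v)\ge cn$ and*
$$|D_{j,k}(u)\,\triangle\,D_{j,k}(v)|\le e^{-cn}\,|D_{j,k}(u)\cap D_{j,k}(v)|$$
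*whenever $\rho n\le j\le k\le n$.*

In Theorem 2, the two uniform distributions are at total variation distance at most $e^{-cn}$. A learner with $o(e^{cn})$ examples therefore errs by at least $cn/2$ edit operations, with probability at least $1/2-o(1)$, on one of the two targets. Moreover, a presentation of the intersection is $e^{-cn}$-complete for both targets, so identification in the limit from such presentations is impossible.

Taking $j=k$ in both theorems gives the threshold. Note that the complete set $D_{k,k}(u)$ determines $u$ whenever $k<n/2$ [13]. At rates between $\rho^*$ and $1/2$, complete presentations thus suffice, but omitting an exponentially small fraction of the words can defeat every learner.

*Example 1.* A majority of the noisy words does not suffice, even at low noise. Take $u=a^hba^{h+1}$, $v=a^{h+1}ba^h$ and $1\le k\le h$. The sets $D_{k,k}(u)$ and $D_{k,k}(v)$ have $k+2$ elements each, and they share $k+1$ of them. So the fraction $\delta/10$ in Theorem 1 cannot be replaced by a constant.

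## 4 Denoising letter by letter

Suppose that a prefix $p$ of the target is known. We compare two candidates for the next letter on those examples whose path passes through the last position of $p$.

**Definition 4 (Advantage).** *Let $a\ne b$ be letters. If $w=xy$ with $x\in T(p)$, the* score *of $w$ is the number of prefixes of $y$ in $\{a,ab\}$ minus the number of prefixes of $y$ in $\{b,ba\}$. If $w$ has no prefix in $T(p)$, its score is $0$. The* advantage *$A_S(p,a,b)$ is the mean score over $S$.*

Scores lie in $[-2,2]$ and are computed by one leftmost embedding. Also $A_S(p,b,a)=-A_S(p,a,b)$. The algorithm is as follows:

> $p\leftarrow\lambda$
> **while** $|p|<n$ and some letter $a$ has $A_S(p,a,b)>\delta/2$ for all $b\ne a$ **do** $p\leftarrow pa$
> obtain a suffix $p'$ by the same procedure on the mirror images of the examples
> **return** a word of length $n$ with prefix $p$ and suffix $p'$, if there is one

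We will see that the first pass reaches the middle of a longest run of the target. The second pass reaches it from the other side.

**Theorem 3.** *Let $u\in\Sigma^n$, $D=D_{j,k}(u)$, $0\le i<n$ and $b\ne u_{i+1}$. Then $A_D(u[1,i],u_{i+1},b)\ge0$. If moreover (2) holds, $u[\alpha+1,\alpha+M]$ is a longest run of $u$, and $i\le\alpha+M/2$, then $A_D(u[1,i],u_{i+1},b)\ge\delta$.*

We first construct words that witness the advantage. Put $p=u[1,i]$ and $a=u_{i+1}$. If $i\le n-2$, let $c=u_{i+2}$, let $e$ be the last position of the run containing $i+2$, and put $K=e-i-2$ and $s=u[e,n]$. If $i=n-1$, put $K=0$ and $s=\lambda$. In both cases
$$u=p\,a\,c^K s,$$
and $s$ is empty or begins with a run of length one. Define
$$F=\{x\,a\,c^h z:\ x\in T(p),\ \min(1,K)\le h\le K,\ z\in R(s)\}.$$
The words of $F$ are subsequences of $u$. Each one determines its triple $(x,h,z)$, since $x$ is its only prefix in $T(p)$ and $z$ is its only suffix in $R(s)$. We will use that $|p|+1$, $K+1$ and $|s|+1$ are all at most $n$.

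**Lemma 3.** *$|D|\cdot A_D(p,a,b)\ge|F\cap D|$.*

*Proof.* Let $x\in T(p)$. Since $u_{i+1}=a\neq b$, we have, for every word $y$,
$$xby\preceq u\Rightarrow xay\preceq u,\qquad xbay\preceq u\Rightarrow xaby\preceq u .$$
Both replacements are injective and preserve length. So $|D|\cdot A_D(p,a,b)$ is the sum of two counts, with $x$ ranging over $T(p)$:

- (I) the words $xay\in D$ such that $xby\not\preceq u$;
- (II) the words $xaby\in D$ such that $xbay\not\preceq u$.

Let $w=xac^hz\in F\cap D$. We show that $w$ is counted at least once. If $i=n-1$, then $w=xa$ is counted in (I). Otherwise $z\not\preceq u[e+1,n]$, and there are three cases.

- If $b\ne c$, then $b$ does not occur in $u[i+1,e]$. So $xbc^hz\not\preceq u$, and $w$ is counted in (I).
- If $b=c$ and $K=0$, the path of $xb$ ends at $e$. So $xbz\not\preceq u$, and $w$ is counted in (I).
- If $b=c$ and $K\ge1$, then $w=xab\,c^{h-1}z$. The letter $a$ does not occur in $u[i+2,e]$. So $xba\,c^{h-1}z\not\preceq u$, and $w$ is counted in (II). ∎

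**Lemma 4.** *There is a map from $D$ to $F$ that never shortens a word and is at most $2n^3$-to-one.*

*Proof.* Write $w\in D$ as $w_1w_2w_3$ with $w_1\preceq p$, $w_2\preceq ac^K$ and $w_3\preceq s$. Complete $w_1$ to $x\in T(p)$, complete $w_3$ on the left to $z\in R(s)$, and map $w$ to $xac^Kz$. To recover $w$, it suffices to know the two numbers of added letters and the word $w_2$, for which there are at most $2(K+1)$ possibilities. ∎

The image of a word may be too long to belong to $D$. We will shorten it by splicing it with a short word of $F$, so we need many short words.

**Lemma 5.** *Suppose that $\theta n+5\le n$ and that $i\le\alpha+M/2$, as in Theorem 3. At least $|F|/(2n^4)$ words of $F$ have length less than $\theta n+5$.*

*Proof.* Let $L$ be the length of the last run of $p$. At least $L$ positions of the longest run $u[\alpha+1,\alpha+M]$ lie after $i$. Indeed, if $i\le\alpha$ there are $M\ge L$ of them, and otherwise $L=i-\alpha\le M/2$ and there are $M-L$ of them.

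We construct $G\subseteq F$ with $|G|\ge|F|/(2n^3)$ and mean length at most $\theta n+4$.

*Case 1: $L\le K+2$.* Let $G$ consist of the words with $h=\min(1,K)$. Then $|G|\ge|F|/n$. By Lemma 2, the mean length in $G$ is at most
$$\theta i+(1-\theta)L+2+\theta|s|+(1-\theta)\le\theta(n-1-K)+(1-\theta)(K+3)+2\le\theta n+4 .$$

*Case 2: $L>K+2$.* Then $i\le n-2$, and the longest run cannot end at or before $e=i+K+2$. As $e$ ends a run, the longest run starts after $e$. So
$$s=s'f\,d^M s'',$$
where $d^M$ is that run and $f\ne d$ is a letter. Let $G$ consist of the words with $h=\min(1,K)$ and
$$z=z'fz'',\qquad z'\in R(s'),\quad z''\in R(ds'').$$
Such a $z$ belongs to $R(s)$: its path from the right lands on the last letter of $d^M$ and then jumps to $f$.

Conversely, the rightmost embedding cuts any $z\in R(s)$ into three parts.

- The part in $s'$ belongs to $R(s')$, by (F2).
- The part in $fd^{M-1}$ has at most $2M$ possible values.
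- The part in $ds''$ is determined by its completion in $R(ds'')$ and by the number of added letters, which has at most $n$ possible values.

Hence $|R(s)|\le2n^2|R(s')|\,|R(ds'')|$, and $|G|\ge|F|/(2n^3)$.

The first runs of $s'$ and $ds''$ have length at most one. By Lemma 2, the mean length of $z'fz''$ is at most $\theta(|s|-M)+1+2(1-\theta)$. The mean length in $G$ is therefore at most
$$\theta(n-M)+(1-\theta)L+4\le\theta n+4,$$
since $L\le M$ and $\theta>1/2$.

In both cases, Markov's inequality shows that a fraction at least $1/(\theta n+5)\ge1/n$ of $G$ has length less than $\theta n+5$. ∎

From Lemmas 1, 3, 4 and 5 we obtain:

*Proof (of Theorem 3).* The first assertion follows from Lemma 3. For the second, it suffices to show that $|F\cap D|\ge\delta|D|$.

Put $m=n-j$. Let $F^+$, $F^=$ and $F^-$ be the sets of words of $F$ whose length is respectively greater than $m$, equal to $m$, and at most $m$. Note that $F^=\subseteq F\cap D$. Lemma 4 gives
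$$|D|\le2n^3\bigl(|F\cap D|+|F^+|\bigr).\tag{3}$$
If $j=0$, then $F^+$ is empty and we are done. Otherwise $\theta n+5\le m\le n$, so $|F^-|\ge|F|/(2n^4)$ by Lemma 5.

Take $(x,h,z)\in F^+$ and $(x',h',z')\in F^-$, and consider the sequence
$$(x',h',z'),\quad(x,h',z'),\quad(x,h,z'),\quad(x,h,z).$$
At one of the three transitions, the length passes from at most $m$ to more than $m$. Only one component changes at this transition. We replace it by an intermediate one that makes the total length exactly $m$, using Lemma 1 for the first or third component and an integer between $h'$ and $h$ for the second. This gives an element of $F^=$.

We form a second element of $F$ as follows. In the two other places it has the components not used by the first. In the modified place it has the second word given by Lemma 1, or $h'$. The original pair is determined by these two elements, the index of the transition, and either the three integers of Lemma 1 or the value of $h$. Thus
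$$|F^+|\,|F^-|\le3n^3\,|F^=|\,|F|,$$
and $|F^+|\le6n^7|F\cap D|$. By (3), $|D|\le2n^3(1+6n^7)|F\cap D|\le14n^{10}|F\cap D|$. ∎

*Proof (of Theorem 1).* Consider the advantages $A_S(u[1,i],u_{i+1},b)$ and their mirror counterparts. There are at most $2nq$ of them. We claim that each differs from its value over $D=D_{j,k}(u)$ by less than $\delta/2$.

In the first setting, Hoeffding's inequality bounds the probability of each failure by $2e^{-|S|\delta^2/32}$, so the claim holds with probability at least $1-\eta$. In the second setting, the finite set $S$ of presented words has entirely appeared from some rank on. The uniform distributions on $S$ and $D$ are at total variation distance at most $\delta/10$, so mean scores differ by at most $4\delta/10$.

By the first assertion of Theorem 3 and antisymmetry, the algorithm never appends a wrong letter. By the second assertion, it obtains at least the first $\alpha+\lfloor M/2\rfloor+1$ letters of $u$. By symmetry, applied to the same run, it obtains at least the last $n-\alpha-M+\lfloor M/2\rfloor+1$ letters. These two parts cover $u$. ∎

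*Remark.* Advantages are linear in the distribution of the examples. Suppose that each example is produced by first drawing $k$, with $k\le\rho^*n-5$ holding with probability at least $1/2$, and then drawing a uniform element of $D_{k,k}(u)$. The algorithm then succeeds with $\delta/2$ in place of $\delta$. For large $n$, this covers the binomial law of independent deletions at any fixed rate below $\rho^*$. At these rates, the superpolynomial lower bound of [9] is therefore due to the unequal weights that statistical noise gives to subsequences of the same length.

## 5 Beyond the threshold

A typical subsequence of an alternating word keeps a fraction $\theta$ of its letters. When the examples must be shorter than this, almost all of them spend their letters on an alternating factor of the target, and keep very little of its long runs. The lengths of these runs become nearly invisible.

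Let $X$ be the alternating word $baba\dots$ of length $N$, and let $s_\ell$ be its number of distinct subsequences of length $\ell$. The following estimate is proved in the appendix.

**Lemma 6.** *There is a continuous function $\varphi$ on $[0,1]$, strictly increasing on $[0,\theta]$, such that $\ln s_\ell=N\varphi(\ell/N)+O(\log N)$ uniformly for $0\le\ell\le N$.*

*Proof (of Theorem 2).* Since $1-\rho<\theta$, we can choose $\gamma\in(0,1/4]$ with $1-\rho\le\theta(1-3\gamma)$. Put $L=\lfloor\gamma n\rfloor$, $N=n-3L$ and
$$u=a^{2L}Xa^{L},\qquad v=a^{L}Xa^{2L}.$$
Among the first $2L$ letters, $u$ has no $b$ and $v$ has at least $L/2$. One edit operation changes this count by at most one, so $d_{edit}(u,v)\ge L/2$.

Let $m=n-j$. Then $m\le(1-\rho)n\le\theta N$. Every subsequence of $X$ of length $m$ belongs to both noisy languages, so their intersection has at least $s_m$ elements.

A subsequence of $u$ has the form $a^hya^{h'}$ with $h\le2L$, $y\preceq X$ and $h'\le L$. If $h\le L$, it is also a subsequence of $v$. A word of $D_{j,k}(u)\setminus D_{j,k}(v)$ therefore has $h>L$ and $|y|<m-L$. With the symmetric argument, we get
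$$|D_{j,k}(u)\,\triangle\,D_{j,k}(v)|\le2(n+1)^2\sum_{0\le\ell<m-L}s_\ell .$$
Let $\kappa>0$ be the minimum of $\varphi(t)-\varphi(t-\gamma/2)$ over $t\in[\gamma/2,\theta]$. For large $n$ we have $L/N\ge\gamma/2$. By Lemma 6, each term of the sum is then at most $e^{-\kappa N+O(\log n)}s_m$. Since $N\ge n/4$, the theorem follows for a small enough $c>0$. ∎

## 6 Conclusion

Under systematic deletion noise, a word of known length can be identified without waiting for the whole noisy language. With at most $k$ deletions, polynomial time suffices at every noise level. With exactly $k$ deletions, it suffices for $k\le\rho^*n-5$, while exponentially many examples are needed in the worst case at each fixed rate above $\rho^*=(5-\sqrt5)/10$.

Several questions remain. We did not optimize the polynomials: the worst-case fraction of the data that may be omitted lies between the orders $n^{-10}$ and $1/k$. We did not determine the width of the transition around $\rho^*n$. Finally, our test depends on the uniqueness of leftmost embeddings, which has no direct analogue when insertions and substitutions are mixed with deletions. For the full edit-distance balls of [1], our theorems apply only to learning from their shortest words.

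## References

1. Tantini, F., de la Higuera, C., Janodet, J.C.: Identification in the limit of systematic noisy languages. In: Proceedings of ICGI (2006)
2. Gold, E.M.: Language identification in the limit. Information and Control **10** (1967) 447–474
3. Becerra-Bonache, L., de la Higuera, C., Janodet, J.C., Tantini, F.: Learning balls of strings from edit corrections. Journal of Machine Learning Research **9** (2008) 1841–1870
4. Levenshtein, V.I.: Efficient reconstruction of sequences from their subsequences or supersequences. Journal of Combinatorial Theory, Series A **93** (2001) 310–332
5. Pham, V.L.P., Goyal, K., Kiah, H.M.: Sequence reconstruction problem for deletion channels: a complete asymptotic solution. arXiv:2111.04255 (2021)
6. Junnila, V., Laihonen, T., Lehtilä, T.: On unique error patterns in the Levenshtein's sequence reconstruction model. arXiv:2406.14125 (2024)
7. Batu, T., Kannan, S., Khanna, S., McGregor, A.: Reconstructing strings from random traces. In: Proceedings of SODA (2004) 910–918
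8. Burudgunte, A., Valiant, P., Wang, H.: Quasipolynomial trace reconstruction. arXiv:2607.04073 (2026)
9. OpenAI: Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math (2026)
10. Angluin, D., Aspnes, J., Eisenstat, S., Kontorovich, A.: On the learnability of shuffle ideals. Journal of Machine Learning Research **14** (2013) 1513–1531
11. Sagan, B.E.: Inductive and injective proofs of log concavity results. Discrete Mathematics **68** (1988) 281–292
12. Chase, P.J.: Subsequence numbers and logarithmic concavity. Discrete Mathematics **16** (1976) 123–140
13. Sakarovitch, J., Simon, I.: Subwords. In: Lothaire, M.: Combinatorics on Words, Chapter 6. Addison-Wesley (1983)
14. Hirschberg, D.S., Régnier, M.: Tight bounds on the number of string subsequences. Journal of Discrete Algorithms **1** (2000) 123–132

## Appendix

*Proof (of Lemma 6).* In the alternating word, the legal steps are exactly those of size 1 or 2. A sequence of $\ell$ steps, of which $r$ have size 2, fits if and only if $\ell+r\le N$. This gives the known formula (see [14])
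$$s_\ell=\sum_{r=0}^{\min(\ell,\,N-\ell)}\binom{\ell}{r}.$$
The sum is within a factor $N+1$ of its largest term, which has $r=\min(\lfloor\ell/2\rfloor,N-\ell)$. Stirling's formula gives the stated estimate with
$$\varphi(t)=\begin{cases}t\ln2&\text{if }t\le2/3,\\ t\ln t-(1-t)\ln(1-t)-(2t-1)\ln(2t-1)&\text{if }t\ge2/3.\end{cases}$$
This function is continuous, and it is strictly increasing on $[0,2/3]$. For $2/3<t<1$,
$$\varphi'(t)=\ln\frac{t(1-t)}{(2t-1)^2}.$$
This derivative is positive exactly when $5t^2-5t+1<0$, that is, when $t<(5+\sqrt5)/10=\theta$. ∎
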